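\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}

\title{Multi-stage General Lotto games in which\\ the opponent chooses when to strike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In General Lotto games, hidden resources are known to be at least twice as effective as publicly pre-allocated ones. This comparison assumes that the defender knows the date of the engagement. We remove that assumption. A defender makes irreversible deployments, each becomes public one stage later, and an attacker strikes once, at any of $T$ dates. When budgets hold in expectation and the date is chosen secretly in advance, we determine the defender's security value for every horizon and for all budgets, battlefield values, prices and effectiveness parameters. The attacker turns out to be equivalent to uniformly distributed demand in an inventory problem. An explicit running-maximum strategy is optimal if and only if the budget ratio reaches an explicit threshold. With unit prices and effectiveness, and a defender at least as rich as the attacker, the factor of two falls to between $1+1/T$ and $1+2/(T+1)$. We also construct exact Nash equilibria of the Colonel Blotto version, with hard budgets and an adaptively chosen date, when the budgets are sufficiently unequal and each battlefield carries a small enough share of the value.
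\end{abstract}

\section{Introduction}

A defense is usually built without knowing when it will be tested. A network operator installs detectors, or a government fortifies a border, while the opponent watches and waits. Each new measure is a surprise for a limited time, after which it is one more known obstacle. The planner must decide how much to commit now and how much to hold back, so that some uncertainty remains on whichever day the opponent picks.

Chandan, Paarporn, Alizadeh and Marden \cite{CPAM,PCAM} quantified the difference between known and hidden resources in a two-stage General Lotto game. Player $A$ publicly \emph{pre-allocates} resources to battlefields, and then both players simultaneously deploy \emph{real-time} resources. They showed that real-time resources are at least twice as effective, and they found the best way to divide a monetary budget between the two types. In their model, $A$ knows which stage is decisive and can save all of her surprise for it.

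Here we give the choice of that stage to her opponent. Player $A$ may add resources in each of the stages $0,1,\dots,T$. Whatever she deploys stays in place and is revealed one stage later. Player $B$ strikes in one of the stages $1,\dots,T$. The real-time resources of each stage thus become the pre-allocation of the next, and $T=1$ gives the timing of \cite{CPAM}.

\smallskip\noindent\textbf{Our Contributions:} We first take budgets in expectation and let $B$ schedule the strike secretly in advance. For all parameters, we show that $A$'s security value is given by a concave maximization in $T$ variables, whose objective comes from one scalar inventory recursion per battlefield (Theorem~\ref{thm:value}). Prices and effectiveness may vary over both battlefields and time. This includes the heterogeneous effectiveness proposed as future work in \cite{CPAM}.

We then identify an explicit strategy, in which each battlefield holds the running maximum of independent uniform draws and a deterministic schedule. We find the exact budget ratio from which it is optimal (Theorem~\ref{thm:closed}). In that range it remains optimal if $B$ chooses the date adaptively. It follows that the factor of two depends on knowing the date. With unit prices and effectiveness the factor is exactly $1+1/T$ once the budget ratio reaches $1+\frac12+\dots+\frac1T$, and it is at most $1+2/(T+1)$ whenever the ratio is at least one (Corollary~\ref{cor:ratio}).

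Finally, we impose hard budgets on both players and let $B$ choose the date adaptively. We obtain the exact value and equilibrium strategies of this multi-stage Colonel Blotto game in two explicit budget regions, under a bound on the largest battlefield value (Theorem~\ref{thm:blotto}). The two formulas are $T$-stage counterparts of the two cases in the main theorem of \cite{CPAM}. The hard-budget value between these regions is left open.

\smallskip\noindent\textbf{Related works:} The closest results are those of \cite{CPAM} and its journal version \cite{PCAM}, surveyed in \cite{survey}. They rest on the analysis of fixed pre-allocations by Vu and Loiseau \cite{VL}. Uniform marginals and the pricing of budgets by multipliers are standard in one-shot Lotto games \cite{Myerson,Hart,KR}, and we apply both conditionally on the public history. Partial observation of a single allocation is studied in \cite{scouts,intent}. Other dynamic Blotto models treat successive battles \cite{KKS} or forces moving on a graph \cite{SGDK}. Attackers who choose their moment are familiar from patrolling games \cite{AMP}. We know of no earlier solution of a Lotto or Blotto game that combines this choice with accumulating, progressively revealed deployments.

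The purchase thresholds in Theorem~\ref{thm:closed} are of the kind used in multi-stage newsvendor and electricity procurement problems \cite{RBVW}. For hard budgets we use the joint mixability theorem of Wang and Wang \cite{WW}. Coupling marginals to meet a budget is the established approach to one-shot Blotto games \cite{Roberson,PRL}. Our setting needs two further ingredients. Player $A$ must hit her budget exactly at the end while staying unpredictable at every date, and $B$ needs a stopping rule that works against every deviation.

\section{Problem formulation}

Players $A$ and $B$ compete over $n$ battlefields with values $w_b>0$, normalized so that $\sum_b w_b=1$. We write $w_{\max}=\max_b w_b$. Player $A$'s stock on battlefield $b$ in stage $t$ is $x_{b,t}$, with $x_{b,-1}=0$. Play proceeds as follows.

\smallskip\noindent-- \emph{Stage 0:} Player $A$ selects a pre-allocation $\bs x_0\in\R^n_+$.

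\smallskip\noindent-- \emph{Stage $t=1,\dots,T$:} Player $B$ has observed $\bs x_0,\dots,\bs x_{t-1}$. Player $A$ selects $\bs x_t\ge\bs x_{t-1}$. At the same time, $B$ either waits or strikes with an allocation $\bs y\in\R^n_+$. He must strike by Stage $T$, and the strike ends the game.

\smallskip If the strike occurs in stage $\tau$, player $B$'s payoff is
\[
\E\sum_b w_b\,\mathbf 1\{q_{b,\tau}\,y_b\ge x_{b,\tau}\},
\]
where $q_{b,t}>0$ is the effectiveness of his resources. Player $A$ receives one minus this amount. She learns nothing before the strike, so her strategy is simply a distribution $F_A$ of the path $(\bs x_0,\dots,\bs x_T)$. We call a strategy of $B$ \emph{scheduled} if $\tau$ is drawn secretly before play, and \emph{adaptive} if $\tau$ may depend on his observations. In both cases $\bs y$ may be random and may depend on everything he has seen.

\smallskip\noindent\textbf{The General Lotto game.} Player $A$ faces unit prices $c_{b,t}>0$. The budgets $X_A,R_B>0$ hold in expectation:
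\begin{equation}\label{eq:budgets}
\E\sum_{b}\sum_{t=0}^T c_{b,t}(x_{b,t}-x_{b,t-1})\le X_A,\quad \E\sum_b y_b\le R_B .
\end{equation}
Player $A$ must fund the whole path, since $B$ may wait until the end. Player $B$'s expected spending depends on $F_A$, so we evaluate each $F_A$ against an opponent who knows it. Let $\pi_B^*$ be the infimum over feasible $F_A$ of the supremum of $B$'s payoff over feasible scheduled responses. Thus $1-\pi_B^*$ is $A$'s \emph{security value}. Define $\pi_B^{\rm ad}\ge\pi_B^*$ in the same way with adaptive responses. We write $\rho=X_A/R_B$ for the budget ratio.

The model includes depreciation. A stock that costs one per unit and shrinks by a factor $\delta$ per stage corresponds, after rescaling, to $c_{b,t}=\delta^t$ and $q_{b,t}=\delta^{-t}$.

\smallskip\noindent\textbf{The Colonel Blotto game.} Here $q_{b,t}=1$ and $B$ is adaptive. Given $P\ge0$ and $R_A,R_B>0$, we replace \eqref{eq:budgets} by the requirement that, with probability one,
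\[
\sum_b x_{b,0}=P,\quad \sum_b x_{b,T}\le P+R_A,\quad \sum_b y_b\le R_B .
\]
This is an ordinary constant-sum game, and we seek its Nash equilibria.

\section{Main results}

We associate an inventory problem with each battlefield $b$, dropping the index $b$ when it is fixed. Put $d_t=d_{b,t}:=q_{b,t}w_b$, and let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. A \emph{policy} consists of an initial stock $\xi_0\ge0$, concessions $u_t\in[0,1]$ that depend on $U_1,\dots,U_{t-1}$, and stocks $\xi_t$ that depend on $U_1,\dots,U_t$, such that
\begin{equation}\label{eq:policy}
\xi_t\ge\max\{\xi_{t-1},\,d_t(U_t-u_t)\},\qquad t=1,\dots,T.
\end{equation}
In words, the stock must cover a uniform demand in each stage, but part of that demand may be conceded in advance. Given penalties $\bs\eta\in\R_+^T$, and with $\xi_{-1}=0$, let
\[
\Phi_b(\bs\eta):=\min\ \E\Big[\sum_{t=0}^Tc_t(\xi_t-\xi_{t-1})+w_b\sum_{t=1}^T\eta_tu_t\Big].
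\]
This function is concave. Dynamic programming gives $\Phi_b(\bs\eta)=G_0(0)$, where $J_{T+1}=0$ and
\begin{equation}\label{eq:bellman}
\begin{aligned}
G_t(z)&=\min_{x\ge z}\{c_tx+J_{t+1}(x)\},\\
J_t(z)&=-c_tz+\min_{u\in[0,1]}\big\{w_b\eta_tu\\
&\hspace{5em}+\E\,G_t(\max\{z,d_t(U_t-u)\})\big\}.
\end{aligned}
\end{equation}
By induction these functions are convex and Lipschitz, $G_t$ is nondecreasing, and $J_t$ vanishes above $\max_s d_s$. In particular, the minima are attained.

Write $\Phi=\sum_b\Phi_b$ and $\Delta_T(\rho)=\{\bs\eta\in\R^T_+:\sum_t\eta_t=\rho\}$. Our first result characterizes the General Lotto game for all parameters.

\begin{theorem}\label{thm:value}
For every $T\ge1$ and all positive budgets, values, prices and effectiveness parameters,
\begin{equation}\label{eq:value}
\pi_B^*=\frac1\rho\max_{\bs\eta\in\Delta_T(\rho)}\Phi(\bs\eta).
\end{equation}
Player $A$ attains this value with a strategy $x_{b,t}=\kappa\,\xi_{b,t}$. Here $\kappa$ is a constant, and the $\xi_{b,t}$ come from inventory policies that are optimal for a maximizing $\bs\eta$ and are run independently across battlefields. Moreover,
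\[
0\le\pi_B^{\rm ad}-\pi_B^*\le\Big(\frac{\ln T}{2}\sum_bw_b^2\Big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:value}. When $A$ is rich enough she concedes nothing, and the solution becomes explicit. For $v\ge0$, set $\mu_{b,T}(v)=c_{b,T}$, and for $t=T-1,\dots,0$ set
\[
\mu_{b,t}(v)=\Big[c_{b,t}-c_{b,t+1}+\min\Big\{1,\frac v{d_{b,t+1}}\Big\}\mu_{b,t+1}(v)\Big]_+ .
\]
This is the extra cost of being forced to buy the unit at height $v$ in stage $t$. Define the purchase thresholds $p_{b,t}=\inf\{v\ge0:\mu_{b,t}(v)>0\}$ and $\bar p_{b,t}=\max_{0\le s<t}p_{b,s}$, and let
\begin{align*}
\Gamma&=\sum_b\int_0^\infty\big(c_{b,0}-\mu_{b,0}(v)\big)\,dv,\\
\eta_t^*&=\max_b\frac1{w_b}\int_{\bar p_{b,t}}^\infty\mu_{b,t}(v)\mathbf 1\{v<d_{b,t}\}\,dv .
\end{align*}

\begin{theorem}\label{thm:closed}
With independent uniform $U_{b,s}$, the strategy
\begin{equation}\label{eq:runmax}
x_{b,t}=\frac{X_A}{\Gamma}\max\Big\{\max_{0\le s\le t}p_{b,s},\ \max_{1\le s\le t}d_{b,s}U_{b,s}\Big\}
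\end{equation}
is feasible and holds an adaptive $B$ to at most $\Gamma R_B/X_A$. We have $\pi_B^*=\Gamma R_B/X_A$ if and only if
\[
\rho\ \ge\ \rho^*:=\eta_1^*+\dots+\eta_T^*,
\]
and in that case $\pi_B^{\rm ad}=\pi_B^*$.
\end{theorem}

The proof is in Appendix~\ref{app:closed}. We can now compare the two types of resources. A purely pre-allocated endowment $P\ge R_B$ leaves $B$ a payoff of $R_B/P$ \cite{PCAM}. The pre-allocated endowment that matches a payoff $\pi_B^*$ is therefore $P^{\rm eq}=R_B/\pi_B^*$.

\begin{corollary}\label{cor:ratio}
Let all prices and effectiveness parameters equal one, and let $X_A=R_A\ge R_B$. Then
\[
1+\frac1T\ \le\ \frac{P^{\rm eq}}{R_A}\ \le\ 1+\frac2{T+1}.
\]
The left inequality is an equality if and only if $R_A/R_B\ge\sum_{k=1}^T1/k$. Both bounds also hold with $\pi_B^{\rm ad}$ in place of $\pi_B^*$.
\end{corollary}

For $T=1$ both bounds equal the factor of two from \cite{CPAM}. If $R_A\ge\frac32R_B$, a second possible date already halves the advantage of real-time resources.

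We turn to hard budgets. Let $\beta>P$ be the unique solution of
\[
T\beta+\frac{P^{T+1}}{\beta^T}=(T+1)(P+R_A),
\]
and put $D=\beta-P-R_A$, which is positive.

\begin{theorem}\label{thm:blotto}
In each of the following cases, the Colonel Blotto game has a Nash equilibrium with the stated payoff.
\begin{enumerate}
\item If $R_B\le D/2$ and $w_{\max}\le R_BD/(30T\beta^2)$, then player $A$'s payoff is
\[
1-R_B/\beta .
\]
\item Suppose $P+R_A<R_B$, and let
\[
\Pi=\frac12\Big[1-\Big(1-\frac{R_A}{R_B-P}\Big)^{1/T}\Big].
\]
If $\Pi P+R_A\le(R_B-P)(1-2\Pi)^{T-1}$ and $w_{\max}\le\Pi$, then player $A$'s payoff is $\Pi$.
\end{enumerate}
\end{theorem}

For $P=0$, the first case requires $R_A\ge2TR_B$ and $w_{\max}\le R_B/(30(T+1)^2R_A)$. Player $B$ then receives $\frac T{T+1}\frac{R_B}{R_A}$, as he does under expected budgets. The budget conditions of the second case hold whenever $P=0$ and $R_A\le R_B/2$. For $T=1$ we have $\beta=P+R_A+\sqrt{R_A(R_A+2P)}$ and $\Pi=R_A/(2(R_B-P))$, which give the two payoffs of \cite{CPAM}.

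The strategies are constructed in Appendix~\ref{app:blotto}. In the first case, $A$ still plays a running maximum on each battlefield. She correlates the draws so that the conditional expectation of her final spending never changes. Player $B$ tracks a matching statistic and is more likely to strike when $A$ has held more back.

\section{Optimal investment decisions}

Theorems~\ref{thm:value} and~\ref{thm:closed} apply to any price schedule. We now specialize to the trade-off considered in \cite{CPAM}, where resources are discounted if they are bought before any strike can occur.

\begin{corollary}\label{cor:invest}
Let $q_{b,t}=1$, $c_{b,0}=c\in(0,1)$, and $c_{b,t}=1$ for $t\ge1$. Put $\theta=(1-c)^{1/T}$. Then
\[
\Gamma=\frac{T(1-\theta^{T+1})}{T+1},\qquad \rho^*=\sum_{k=1}^T\frac{1-\theta^k}k\le\ln\frac1{1-c}.
\]
If $X_A/R_B\ge\rho^*$, it is optimal to pre-allocate $P^*=\theta X_A/\Gamma$ in proportion to the battlefield values and then to follow \eqref{eq:runmax}. Player $A$'s security value is $1-\Gamma R_B/X_A$, against both scheduled and adaptive strikes.
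\end{corollary}

The threshold is bounded uniformly in the horizon. For $c\le1-1/e$, the formula applies to every $T$ and every $X_A\ge R_B$. At $T=1$ we get $\Gamma=c(2-c)/2$, in agreement with \cite{CPAM}.

When $\rho\ge\rho^*$, the share of the money spent on pre-allocation is $c\theta/\Gamma$, which tends to one as $T$ grows. For $c=1/2$ it is $2/3$ when $T=1$ and about $0.92$ when $T=5$. Against an opponent with many possible dates, any fixed discount therefore leads a sufficiently rich defender to make nearly all of her investment at the outset.

\section{Conclusion}

We studied General Lotto games in which one player's deployments accumulate and become public while the other chooses when to strike. For scheduled strikes, the security value reduces to inventory problems with uniform demand, and it has a closed form above a sharp budget threshold. For a stronger defender with unit prices and effectiveness, the advantage of real-time resources is of order $1/T$. Two questions remain open: the hard-budget value outside the regions of Theorem~\ref{thm:blotto}, and the game in which the attacker must also build up in public.

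\appendices

\section{Method to enforce hard budgets}

Distributions on $\R$ are \emph{jointly mixable} if they have a coupling whose sum is constant. We use the following published result.

\begin{lemma}[Wang and Wang \cite{WW}]\label{lem:WW}
Consider finitely many distributions with supports $[0,\ell_b]$, whose densities are all nonincreasing or all nondecreasing. Let $m$ be the sum of their means. They are jointly mixable if and only if
\[
\max_b\ell_b\le m\le\sum_b\ell_b-\max_b\ell_b .
\]
\end{lemma}

We need two consequences, one for each player.

\begin{lemma}\label{lem:atom}
Consider finitely many distributions on $[0,\varepsilon]$, each consisting of a possible atom at $0$ and a nonincreasing density. If their means sum to at least $\varepsilon$, they are jointly mixable.
\end{lemma}
\begin{proof}
Discard point masses, and let the remaining supports be $[0,\ell_b]$. Spread each atom uniformly over $[0,\delta]$, where $0<\delta<\min_b\ell_b$. The new densities are nonincreasing, so each new mean is at most $\ell_b/2$. No mean has decreased. Hence $\sum_b\ell_b-m\ge m\ge\varepsilon$, and Lemma~\ref{lem:WW} applies. Let $\delta\to0$ and take a weak limit point of the couplings.
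\end{proof}

\begin{lemma}\label{lem:mix}
Let $Y_b=M_b+\ell_b(U_b-\frac12)$, where $(M_b,\ell_b)$ is a random point of $[0,\varepsilon]^2$ and $U_b$ is uniform on $[0,1]$ and independent of it. If $\sum_b\E\ell_b\ge30\varepsilon$, the distributions of the $Y_b$ are jointly mixable.
\end{lemma}
\begin{proof}
Split the indices into two groups, each with $\sum\E\ell_b\ge14\varepsilon$.

Within a group, the pairs $(M_b,\ell_b)$ can be coupled so that $\sum M_b$ and $\sum\ell_b$ are always within $2\varepsilon$ of their means. This is a vertex-rounding argument in the style of \cite{BF}. Suppose first that the supports are finite. The tuples of distributions on these supports that have the prescribed values of $\sum\E M_b$ and $\sum\E\ell_b$ form a polytope. It has one equality constraint per index and two more, so at a vertex all but at most two of the distributions are point masses. Write the given tuple as an average of vertices, draw a vertex, and sample from it. General supports follow by discretization and a weak limit.

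Use this coupling independently in the two groups. For group $i$, let $e_i=\sum(M_b-\E M_b)$ and $\Lambda_i=\sum\ell_b$. Then $|e_i|\le2\varepsilon$ and $\Lambda_i\ge12\varepsilon$.

Condition on all the pairs, and put $s=-e_2/\Lambda_1\in[-\frac16,\frac16]$. Give each $U_b$ in group 1 the density $1+6s(2u-1)$ on $[0,1]$, whose mean is $\frac12+s$. Since $(\frac12\pm s)\Lambda_1\ge\varepsilon$, Lemma~\ref{lem:WW} couples the variables $\ell_bU_b$ with $\ell_b>0$ so that
\[
\sum_{b\text{ in group }1}\ell_b(U_b-\tfrac12)=s\Lambda_1=-e_2 .
\]
Treat group 2 symmetrically. The total $\sum_bY_b$ now differs from its prescribed mean by $(e_1-e_2)+(e_2-e_1)=0$.

The marginals are unchanged. Given the pairs of group 1, $s$ has mean zero and the density is affine in $s$, so each $U_b$ in that group is uniform. The same holds for group 2.
\end{proof}

We apply these lemmas after every history. The admissible couplings form a Borel set with nonempty compact sections over the histories, so they can be selected measurably \cite[Thm.~18.18]{Kechris}.

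\section{Proof of Theorem \ref{thm:value}}\label{app:value}

Part 1 bounds $B$'s payoff from below against every $F_A$. Part 2 constructs a strategy that attains the bound.

\smallskip\noindent-- \textbf{Part 1:} Fix a feasible $F_A$ and $\bs\eta\in\Delta_T(\rho)$. Let $L(r)$ be the supremum of $B$'s payoff over scheduled responses with expected spending at most $r$. Because $B$ can randomize, $L$ is concave. It is also nondecreasing and tends to $1$. Let $\lambda\ge0$ be a supergradient at $R_B$. Every scheduled response with finite expected spending satisfies
\begin{equation}\label{eq:super}
\text{payoff}-\lambda\cdot\text{expected spending}\le L(R_B)-\lambda R_B .
\end{equation}
If $\lambda=0$, then $L(R_B)=1$. The policy $u\equiv1$, $\xi\equiv0$ shows that $\Phi(\bs\eta)\le\rho$, so $L(R_B)\ge\Phi(\bs\eta)/\rho$.

Suppose now that $\lambda>0$, and put $\xi_{b,t}=\lambda x_{b,t}$. Let $Q_{b,t}$ be the conditional distribution function of $\xi_{b,t}$ given $\bs x_0,\dots,\bs x_{t-1}$, and define
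\[
u_{b,t}=\sup_{0\le v\le d_{b,t}}\{Q_{b,t}(v)-v/d_{b,t}\}\in[0,1].
\]
Let $B$ strike in stage $t$ with $y_b=v_b/(\lambda q_{b,t})$, where $v_b\in[0,d_{b,t}]$ depends on the history. The left side of \eqref{eq:super} is then $\E\sum_bw_b(Q_{b,t}(v_b)-v_b/d_{b,t})$. By right-continuity, the supremum defining $u_{b,t}$ can be taken over a countable set, so nearly optimal $v_b$ can be chosen measurably. Therefore
\begin{equation}\label{eq:ubound}
\sum_bw_b\,\E u_{b,t}\le L(R_B)-\lambda R_B\quad\text{for every }t.
\end{equation}

Fix $b$. We have $Q_t(v)\le u_t+v/d_t$ for all $v\ge0$, and $Q_t(v)=0$ for $v<\xi_{t-1}$. Given the history, $\xi_t$ thus stochastically dominates $\max\{\xi_{t-1},d_t(U-u_t)\}$ with $U$ uniform. Since $c_tx+J_{t+1}(x)\ge G_t(x)$ and $G_t$ is nondecreasing, \eqref{eq:bellman} gives
\[
\E\big[c_t(\xi_t-\xi_{t-1})+w_b\eta_tu_t+J_{t+1}(\xi_t)\big]\ge\E J_t(\xi_{t-1}).
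\]
Also $c_0\xi_0+J_1(\xi_0)\ge G_0(0)$. Summing over $t$ and $b$, and using \eqref{eq:budgets} and \eqref{eq:ubound}, we obtain
\[
\Phi(\bs\eta)\le\lambda X_A+\rho\,(L(R_B)-\lambda R_B)=\rho L(R_B).
\]

\smallskip\noindent-- \textbf{Part 2:} Take one policy per battlefield, with all $U_{b,t}$ independent. Let $C$ be their total expected purchase cost, and let $m_t=\sum_bw_b\E u_{b,t}$. Suppose $A$ plays $x_{b,t}=\kappa\xi_{b,t}$ with $\kappa>0$. By \eqref{eq:policy}, a strike in stage $t$ wins battlefield $b$ only if $U_{b,t}\le u_{b,t}+y_b/(\kappa w_b)$. The variable $U_{b,t}$ is independent of the triple formed by $u_{b,t}$, the decision to strike in stage $t$, and the allocation used there. Hence, even for adaptive $B$,
\begin{equation}\label{eq:guarantee}
\text{payoff of }B\le R_B/\kappa+\E\sum_bw_bu_{b,\tau}.
\end{equation}
If $C>0$, the choice $\kappa=X_A/C$ is feasible and holds a scheduled $B$ to $C/\rho+\max_tm_t$. If $C=0$, then \eqref{eq:policy} forces $m_t=1$, and this bound is trivial.

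Truncating the stocks at $\max_td_{b,t}$ preserves \eqref{eq:policy} and does not raise the cost. The truncated policies form a closed, bounded, convex subset of $L^2$, which is weakly compact. Their image $K$ under the continuous linear map to $(C,\bs m)\in\R^{T+1}$ is compact and convex. The minimax theorem gives
\[
\min_K\{C+\rho\max_tm_t\}=\max_{\bs\eta\in\Delta_T(\rho)}\min_K\{C+\bs\eta\cdot\bs m\},
\]
and the inner minimum on the right is $\Phi(\bs\eta)$. Together with Part 1, this proves \eqref{eq:value} and shows that
\begin{equation}\label{eq:primal}
\pi_B^*=\min_K\{C/\rho+\max_tm_t\}.
\end{equation}
A minimizer in \eqref{eq:primal} forms a saddle point with any maximizing $\bs\eta$, so its policies are optimal for that $\bs\eta$.

Finally, for fixed $t$ the variables $u_{b,t}\in[0,1]$ are independent. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give
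\[
\E\max_t\sum_bw_bu_{b,t}\le\max_tm_t+\Big(\frac{\ln T}2\sum_bw_b^2\Big)^{1/2}.
\]
Substituting this in \eqref{eq:guarantee} bounds $\pi_B^{\rm ad}$. \hfill$\square$

\section{Proofs of Theorem \ref{thm:closed} and the corollaries}\label{app:closed}

\noindent-- \textbf{Part 1: A cost inequality.} Fix $b$ and write $h_t(v)=\min\{1,v/d_t\}$. By induction, $\mu_t$ is continuous and nondecreasing, lies in $[0,c_t]$, and equals $c_t$ for large $v$. Define $\bar J_{T+1}=0$ and
\[
\bar J_t(z)=\int_z^\infty\!(c_t-h_t\mu_t),\quad \bar G_t(z)=c_tz+\int_z^\infty\!(c_t-\mu_t).
\]
The derivative of $c_tx+\bar J_{t+1}(x)$ has positive part $\mu_t=\bar G_t'$, and both functions equal $c_tx$ for large $x$. Hence
\[
c_tx+\bar J_{t+1}(x)\ge\bar G_t(x),
\]
with equality for $x\ge p_t$. Moreover, $\bar G_t$ is nondecreasing and is constant on $[0,p_t]$. For $u\in[0,1]$, integration of the tail probabilities gives
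\begin{align*}
&\E\,\bar G_t(\max\{z,d_t(U_t-u)\})\\
&\quad=\bar G_t(z)+\int_z^\infty\mu_t\,(1-h_t-u)_+\\
&\quad=c_tz+\bar J_t(z)-\int_z^\infty\mu_t\min\{u,1-h_t\}.
\end{align*}
Let $\Gamma_b=\bar G_0(0)$, so that $\Gamma=\sum_b\Gamma_b$. Telescoping as in Appendix~\ref{app:value} shows that the expected purchase cost $C_b$ of any policy satisfies
\begin{equation}\label{eq:cost}
C_b\ge\Gamma_b-\sum_{t=1}^T\E\int_{\xi_{t-1}}^\infty\mu_t\min\{u_t,1-h_t\}.
\end{equation}
Equality holds if
\begin{equation}\label{eq:greedy}
\xi_0=p_0,\qquad\xi_t=\max\{\xi_{t-1},p_t,d_t(U_t-u_t)\}.
\end{equation}
Let $\xi^*$ be the policy \eqref{eq:greedy} with $u\equiv0$. Its cost is $\Gamma_b>0$, so $\Phi_b\le\Gamma_b$. The strategy \eqref{eq:runmax} is $(X_A/\Gamma)\xi^*$. It is therefore feasible, and \eqref{eq:guarantee} gives $\pi_B^{\rm ad}\le\Gamma/\rho$.

\smallskip\noindent-- \textbf{Part 2: The threshold.}

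\smallskip\noindent\underline{\textbf{Case 1 ($\rho\ge\rho^*$):}} Let $(\xi,u)$ be any policy on battlefield $b$, and let $0<\varepsilon<1$. Then $(1-\varepsilon)(\xi^*,0)+\varepsilon(\xi,u)$ is a policy. Its purchase cost is $(1-\varepsilon)\Gamma_b+\varepsilon C_b$, and its stock before stage $t$ is at least $(1-\varepsilon)\bar p_t$. Applying \eqref{eq:cost} to it and dividing by $\varepsilon$ yields
\[
C_b\ge\Gamma_b-\sum_t\E u_t\int_{(1-\varepsilon)\bar p_t}^\infty\mu_t(v)\mathbf 1\{v<d_t\}\,dv .
\]
Letting $\varepsilon\to0$ gives $C_b+w_b\sum_t\eta_t^*\E u_t\ge\Gamma_b$. Hence $\Phi(\bs\eta)=\Gamma$ whenever $\bs\eta\ge\bs\eta^*$. The set $\Delta_T(\rho)$ contains such a point, so $\pi_B^*=\Gamma/\rho=\pi_B^{\rm ad}$.

\smallskip\noindent\underline{\textbf{Case 2 ($\rho<\rho^*$):}} Let $\bs\eta$ attain the maximum in \eqref{eq:value}. Then $\eta_t<\eta_t^*$ for some $t$. For some $b$ and some small $\delta>0$, we therefore have $\bar p_t+\delta<(1-\delta)d_t$ and
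\[
w_b\eta_t<\int_{\bar p_t+\delta}^{(1-\delta)d_t}\mu_t .
\]
The event $\{\xi^*_{t-1}\le\bar p_t+\delta\}$ has positive probability. Use \eqref{eq:greedy} with $u_t=\delta$ on this event and with no other concessions. Equality in \eqref{eq:cost} shows that the saving exceeds the penalty. Thus $\Phi_b(\bs\eta)<\Gamma_b$, and $\pi_B^*<\Gamma/\rho$. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:invest}]
Put $r=\min\{1,v/w_b\}$. Then $\mu_{b,t}=r^{T-t}$ for $t\ge1$, and $\mu_{b,0}=(c-1+r^T)_+$. Thus $p_{b,0}=\theta w_b$, and $p_{b,t}=0$ for $t\ge1$. It follows that
\[
\Gamma=\int_0^1\min\{c,1-r^T\}\,dr,\qquad\eta_t^*=\int_\theta^1r^{T-t}\,dr,
\]
which give the stated formulas. The bound on $\rho^*$ follows from $1-\theta^k\le k\ln(1/\theta)$. Theorem~\ref{thm:closed} gives the rest.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
The same calculation with $c=1$ and $\theta=0$ gives $\Gamma=T/(T+1)$ and $\rho^*=\sum_{k\le T}1/k$. Theorem~\ref{thm:closed} yields the left inequality and its equality case.

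For the right inequality, take a minimizer in \eqref{eq:primal}. Put $m=\max_tm_t$ and $g_t=1-m-\E\sum_b\xi_{b,t}$. By \eqref{eq:policy} and Jensen's inequality,
\begin{align*}
g_{t-1}-g_t&\ge\frac12\sum_bw_b\,\E\Big(1-u_{b,t}-\frac{\xi_{b,t-1}}{w_b}\Big)_+^2\\
&\ge\tfrac12(g_{t-1})_+^2 .
\end{align*}
If $g_T>0$, then every $g_t$ lies in $(0,1]$, and we get $g_1\le\frac12$ and $1/g_t\ge1/g_{t-1}+\frac12$. So $g_T\le2/(T+3)$ in every case. Since $C=\E\sum_b\xi_{b,T}$ and $\rho\ge1$,
\[
\pi_B^{\rm ad}\ge\pi_B^*\ge\frac{C+m}\rho=\frac{1-g_T}\rho\ge\frac{T+1}{(T+3)\rho}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:blotto}}\label{app:blotto}

In each case we give a strategy for each player that guarantees the stated value. We describe stocks by their \emph{levels} $z_b=x_b/w_b$. In stage $t$, we write $k=T-t+1$ for the number of dates left, $\bs z$ for the last observed levels, and $\bs z'\ge\bs z$ for the new ones.

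\smallskip\noindent\underline{\textbf{Case 1.}} For $j\ge0$, let
\[
\psi_j(z)=\int_{\min\{z,\beta\}}^\beta(v/\beta)^j\,dv,\qquad S_j(\bs z)=\sum_bw_b\psi_j(z_b).
\]
The definition of $\beta$ says that $\psi_T(P)=D$. For uniform $U$ and $j\ge1$, we have
\begin{gather}
\E\,\psi_{j-1}(\max\{z,\beta U\})=\psi_j(z),\label{eq:f1}\\
S_{j-1}\ge S_j\ge S_0/(j+1),\label{eq:f2}\\
S_{j-1}-S_j\ge S_{j-1}^2/(2\beta).\label{eq:f3}
\end{gather}
Here \eqref{eq:f1} follows from Fubini's theorem, and \eqref{eq:f2} from $1-r^{j+1}\ge1-r$ on $[0,1]$. For \eqref{eq:f3}, let $f(v)=(v/\beta)^{j-1}\sum_{b:z_b\le v}w_b$, which lies in $[0,1]$. Then $S_{j-1}=\int_0^\beta f$ and $S_{j-1}-S_j=\int_0^\beta(1-v/\beta)f$. For a given value of the first integral, the second is smallest when $f$ is the indicator of $[\beta-S_{j-1},\beta]$.

\smallskip\noindent-- \textbf{Part 1: Player $A$.} She starts with all levels equal to $P$, so that $S_T=D$. She maintains the conditions $S_k(\bs z)=D$ and $z_b\le\beta$ as follows.

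Each $z_b'$ is distributed as $\max\{z_b,\beta U\}$. The variable
\[
w_b\big(\psi_{k-1}(z_b)-\psi_{k-1}(z_b')\big)
\]
determines $z_b'$ and is distributed as $\frac{w_b\beta}k\big(U^k-(z_b/\beta)^k\big)_+$. This distribution lies on $[0,w_{\max}\beta]$ and consists of a possible atom at zero and a nonincreasing density. By \eqref{eq:f1}--\eqref{eq:f3} and the hypotheses of this case, the means sum to
\[
S_{k-1}(\bs z)-S_k(\bs z)\ge D^2/(2\beta)\ge w_{\max}\beta .
\]
Lemma~\ref{lem:atom} couples the $z'_b$ so that $S_{k-1}(\bs z')$ is constant. By \eqref{eq:f1}, that constant is $S_k(\bs z)=D$.

After Stage $T$ we have $D=S_0=\beta-\sum_bx_{b,T}$, so $A$ has deployed exactly $P+R_A$. After any history, an allocation $y_b$ wins battlefield $b$ with probability at most $y_b/(w_b\beta)$. Player $B$ therefore receives at most $R_B/\beta$.

\smallskip\noindent-- \textbf{Part 2: Player $B$.} On observing the pre-allocated levels $\bs z^0$, he computes
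\[
\hat D=S_0(\bs z^0)-R_A=D+\sum_bw_b(z_b^0-\beta)_+\ \ge D .
\]
Since $\psi_0$ is $1$-Lipschitz, $S_0\ge\hat D$ at every stage of every feasible path. The function $\psi_T(z)-(z-\beta)_+$ is concave, and the weighted mean of the $z_b^0$ is $P$. Jensen's inequality thus gives
\begin{equation}\label{eq:start}
S_T(\bs z^0)\le\hat D .
\end{equation}

With $k$ dates left, $B$ strikes with probability
\[
\frac{S_k(\bs z)}{S_k(\bs z)+(k-1)\hat D}.
\]
If he strikes, he draws $y_b/w_b$ with density
\[
\frac{R_B}{\beta S_k(\bs z)}\Big(\frac v\beta\Big)^{k-1}\quad\text{for }z_b<v<\beta,
\]
and puts the remaining probability at zero. This defines a distribution: by \eqref{eq:f2}, the density has mass at most $R_B(k+1)/(k\hat D)\le2R_B/D\le1$. The means of the $y_b$ sum to $R_B$.

To meet the budget exactly, we apply Lemma~\ref{lem:mix} with $\varepsilon=w_{\max}\beta$. The density is nondecreasing, so $y_b$ is a mixture of the point mass at zero and uniform distributions on intervals that end at $w_b\beta$. Let $M_b$ and $\ell_b$ be the midpoint and length of the interval, both zero for the point mass. Then $\E\ell_b=2\E[(w_b\beta-y_b)\mathbf 1\{y_b>0\}]$. By \eqref{eq:f2} and \eqref{eq:f3}, evaluated at $\bs z$,
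\begin{align*}
\sum_b\E\ell_b&=2R_B\frac{S_{k-1}-S_k}{S_k}\ge\frac{R_BS_{k-1}}\beta\\
&\ge\frac{R_BD}{T\beta}\ge30\varepsilon .
\end{align*}
The $y_b$ can therefore be coupled to sum to $R_B$.

Now fix any feasible path of $A$. A strike earns at least $\frac{R_B}\beta S_{k-1}(\bs z')/S_k(\bs z)$. We claim that $B$'s expected payoff with $k$ dates left is at least
\begin{equation}\label{eq:claim}
\frac{R_B}\beta\cdot\frac{k\hat D}{S_k(\bs z)+(k-1)\hat D}.
\end{equation}
For $k=1$, this follows from $S_0(\bs z')\ge\hat D$. For $k\ge2$, put $a=S_{k-1}(\bs z')+(k-2)\hat D>0$. Combining the strike with the inductive bound for waiting, his payoff is at least
\[
\frac{R_B}\beta\cdot\frac{a-(k-2)\hat D+(k-1)^2\hat D^2/a}{S_k(\bs z)+(k-1)\hat D}.
\]
Since $a+(k-1)^2\hat D^2/a\ge2(k-1)\hat D$, the claim follows. Taking $k=T$ in \eqref{eq:claim} and using \eqref{eq:start} shows that $B$ receives at least $R_B/\beta$ against every path, and hence against every $F_A$.

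\smallskip\noindent\underline{\textbf{Case 2.}} Along any feasible path, let $g_t=R_B-\sum_bx_{b,t}$. Then $g_t>0$, $g_0=R_B-P$, and $g_T\ge g_0-R_A=g_0(1-2\Pi)^T$. Note that $0<\Pi<\frac12$.

\smallskip\noindent-- \textbf{Part 1: Player $A$.} She starts with all levels equal to $P$. In stage $t$ she sets $\beta_t=g_{t-1}/\Pi$ and adds an amount distributed as $w_b(2g_{t-1}-\beta_tU)_+$ to battlefield $b$. These amounts are at most $2g_{t-1}w_{\max}$, and their means sum to $2\Pi g_{t-1}$. As $w_{\max}\le\Pi$, Lemma~\ref{lem:atom} makes their sum constant. Hence $g_t=g_0(1-2\Pi)^t$, and she adds exactly $R_A$ in total.

In stage $t$, every level satisfies
\[
z_b+2g_{t-1}\le P+2\sum_{s=0}^{T-1}g_s=P+\frac{R_A}\Pi\le\frac{g_{T-1}}\Pi\le\beta_t,
\]
where we used the budget hypothesis of this case. It follows that, given the history and for all $v\ge0$,
\[
\Pr(z_b'\le v)\le1-(z_b+2g_{t-1}-v)/\beta_t .
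\]
Indeed, equality holds on $[z_b,z_b+2g_{t-1}]$. The right side is nonnegative below this interval and exceeds one above it. Take $v=y_b/w_b$, multiply by $w_b$, and sum. Since $\sum_bw_bz_b=R_B-g_{t-1}$, any strike earns at most $1-g_{t-1}/\beta_t=1-\Pi$.

\smallskip\noindent-- \textbf{Part 2: Player $B$.} He draws $\tau$ uniformly from $\{1,\dots,T\}$ and plays $y_b=x_{b,\tau-1}+2g_{\tau-1}w_bU_b$. As $w_{\max}\le\frac12$, Lemma~\ref{lem:WW} couples the uniform $U_b$ so that $\sum_bw_bU_b=\frac12$, which gives $\sum_by_b=R_B$.

Fix a path of $A$. If $\tau=t$, she wins battlefield $b$ with probability at most $(x_{b,t}-x_{b,t-1})/(2g_{t-1}w_b)$. By the inequality of arithmetic and geometric means, her payoff is at most
\[
\frac12\Big(1-\frac1T\sum_{t=1}^T\frac{g_t}{g_{t-1}}\Big)\le\frac12\Big(1-\Big(\frac{g_T}{g_0}\Big)^{1/T}\Big)\le\Pi .
\]
This completes the proof. \hfill$\square$

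\end{document}
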